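# Data-Driven Sequential Search with Noisy Inspections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted search when the distribution of alternative values is unknown and each inspection reveals a value only up to Gaussian noise. A policy is judged by its worst-case ratio to an optimal searcher who knows the distribution and faces the same noise. With exact inspections, Brown and Uru (2025) guarantee a ratio of $1/e$ for every discount factor $\delta$. We show that no constant guarantee survives noise of any positive variance, and we determine what replaces it. As $\delta\to1$, the best ratio over all dynamic and randomized policies is
$$\frac{2\sqrt{2\pi e}+o(1)}{\log(1/(1-\delta))}.$$
Our policy keeps inspecting an alternative while its sample mean stays about one standard error above a target, and it lowers the target over time. The matching limit follows from a sharp inequality on how many effect sizes a single sequential test can detect efficiently. We also identify the tail condition that restores a constant guarantee. For distributions that are regular relative to a Pareto tail of index $\alpha$, a constant ratio is achievable if and only if $\alpha\ge3$. In particular, it is achievable for monotone hazard rate distributions but not for regular distributions in the sense of Myerson.

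## 1 Introduction

We study the search problem of Weitzman (1979) for a decision maker (DM) who knows neither the distribution of values nor the exact value of an inspected alternative. Interviews, simulations and product experiments all return estimates. The DM must therefore decide both when to stop and how thoroughly to examine each alternative. Brief examinations suit large differences in value, long examinations suit small ones, and the DM does not know which differences matter.

We adopt the criterion of Brown and Uru (2025): the worst-case ratio of a policy's expected reward to that of an optimal searcher who knows the distribution. They show that, with exact inspections, a predetermined number of explorations secures $1/e$ of this benchmark, and more under a monotone hazard rate (MHR). Schlag and Zapechelnyuk (2021), also with exact inspections, obtain a constant ratio that holds after every history. We ask what can be guaranteed when inspections are noisy.

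We give two answers. For arbitrary distributions, Theorem 1 determines the maximin ratio over all policies as $\delta\to1$, including its leading constant. For structured distributions, Theorem 2 shows that the ratio changes from inverse-logarithmic to constant exactly at tail index three. Theorem 1 is asymptotic, and its error terms decay slowly. We do not optimize the constants in Theorem 2.

The closest work on noisy search concerns the time needed to find a rare good alternative. Lai et al. (2011) solve this problem for two known hypotheses. Jamieson et al. (2016) adapt to unknown parameters at the cost of logarithmic factors, and Hyperband (Li et al. 2018) pays similar factors to hedge across examination lengths. In our model a logarithmic loss is unavoidable, and we find its exact size. Work on many-armed bandits mainly bounds additive regret under assumptions on the upper tail (Carpentier and Valko 2015, Bayati et al. 2020). With a known prior and nonsequential experiments, Azevedo et al. (2020) find that tail index three separates the case for many small experiments from the case for a few large ones. Theorem 2 shows that the same index determines whether knowing the prior is worth more than a constant factor. All proofs are in the Appendix.

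## 2 Model

There are infinitely many alternatives. Their values are independent draws from an unknown distribution $F$ on $[0,\infty)$ with mean $m\in(0,\infty)$. We write $\theta$ for a generic draw. In each period the DM either inspects an alternative, new or old, or selects one that has been inspected. An inspection returns the alternative's value plus independent $N(0,1)$ noise. Selecting alternative $A$ after $\tau$ inspections pays $\delta^\tau\theta_A$, where $\delta\in(0,1)$. Never selecting pays zero.

A feasible policy $\pi\in\Pi$ maps observed histories to possibly randomized actions. We write $V^\pi_{F,\delta}$ for its expected reward and call $V^*_{F,\delta}:=\sup_\pi V^\pi_{F,\delta}$ the *Pandora benchmark*. We drop the subscripts when they are clear. The DM knows $\delta$ and a class $\mathcal F$ containing $F$. The *maximin ratio* is
$$\rho_\delta(\mathcal F):=\sup_{\pi\in\Pi}\ \inf_{F\in\mathcal F}\ \frac{V^\pi_{F,\delta}}{V^*_{F,\delta}},$$
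and the inner infimum is the *competitive ratio* of $\pi$. All our classes are closed under rescaling, so the results hold for any known positive noise variance.

Throughout, we use
$$H:=\frac1{1-\delta},\qquad \ell:=\log H,\qquad \kappa:=\sqrt{2\pi e},\qquad I(x):=\min\{x^2/2,\,1\}.$$

Discounting is equivalent to an independent *interruption* that occurs with probability $1/H$ after each inspection and ends the search with no reward. We use this interpretation freely. Number the alternatives in order of first inspection. Fix a policy, set the value of alternative $i$ to $x$, and draw the other values from $F$. Let $q_i(x)$ be the probability that $i$ is selected before an interruption, and let $n_i(x)$ be the expected number of times it is inspected. Since the search ends by selection or interruption,
$$V^\pi=\sum_i\mathbb E[\theta q_i(\theta)],\qquad \sum_i\mathbb E[q_i(\theta)]+\frac1H\sum_i\mathbb E[n_i(\theta)]=1. \tag{1}$$

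## 3 Maximin Ratio for Arbitrary Distributions

Let $\mathcal F_{\rm arb}$ contain every distribution allowed by the model. Our main result is the following.

**Theorem 1** *We have*
$$\lim_{\delta\to1}\ \rho_\delta(\mathcal F_{\rm arb})\,\log\frac1{1-\delta}=2\sqrt{2\pi e}.$$

We first bound the benchmark, then construct a policy, and finally prove a matching performance limit. The bound on the benchmark says, roughly, that even an informed searcher finds alternatives of value $x$ at rate at most $I(x)F(dx)$ per inspection.

**Proposition 1** *For each $\varepsilon\in(0,1]$ there is $K=K(\varepsilon)$ with the following property. If $B$ is a Borel set, $v\ge Km$, and $(1+\varepsilon)H\,\mathbb E[(\theta-v)^+I(\theta);\theta\in B]\le v$, then every policy satisfies $\mathbb E[\delta^\tau\theta_A;\theta_A\in B]\le v$. In particular, if $V^*>Km$, then*
$$V^*\le(1+\varepsilon)H\,\mathbb E[\theta I(\theta);\theta\ge V^*].\tag{2}$$

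**Static Policies.** Policies with a predetermined number of inspections will cover very small and very large values. Let $\pi_0$ inspect one alternative and select it, so that $V^{\pi_0}=\delta m$. The other static policies use a standard elimination argument (cf. Even-Dar et al. 2006).

**Proposition 2** *There are absolute constants $c_0,c_1>0$ such that the following hold.*

*(i) Given $M$ alternatives and an accuracy $w>0$, a tournament with at most $c_0M(1+w^{-2})$ inspections returns an alternative within $w$ of the best with probability at least $9/10$, whatever the values.*

*(ii) For $\delta\ge1/2$ and $x\in[H^{-1/2},1]$, let $\pi_x$ select the winner of a tournament with $M=\lceil Hx^2\rceil$ and $w=x/2$. Then*
$$V^{\pi_x}\ge c_1\min\{y,\ Hx^2\,\mathbb E[\theta;\theta\ge y]\}\qquad\text{for all }y\ge x.\tag{3}$$

**The One-Standard-Error Test.** The DM can join the partial sums of an alternative's observations with independent Brownian bridges. This produces a Brownian motion $X_t$ with drift $\theta$, whose path up to time $t$ is known after $\lceil t\rceil$ inspections. For $a>0$, define
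$$b_a(t):=-\frac a2+\frac ta\log\Big(1+\sqrt{1-e^{-a^2/t}}\Big).$$
This boundary is of the type introduced by Daniels (1969). It satisfies $-a/2\le b_a(t)\le\sqrt t$, and $b_a(t)=\sqrt t-a+o(1)$ as $t\to\infty$.

**Proposition 3** *Let $T$ be the first time that a Brownian motion with drift $\mu$, started at zero, hits $b_a$. Then*
$$\mathbb P(T=\infty)=(1-e^{-a\mu})^2\quad\text{if }\mu>0,$$
$$\mathbb P(T>t)\le e^{|\mu|a/2-\mu^2t/2}\min\Big\{1,\frac{a^2}{\kappa t}\Big\}\quad\text{if }\mu\le0.$$

For a target $\lambda>0$, the *$(a,\lambda)$-test* rejects an alternative as soon as $X_t-\lambda t\le b_a(t)$. It accepts the alternative if this has not happened by time $\lceil16\ell/\lambda^2\rceil$. Apart from an initial allowance, the sample mean must therefore exceed $\lambda$ by one standard error. Between times $a^2$ and $\lambda^{-2}$, a worthless alternative survives to time $t$ with probability of order $a^2/t$. The test thus spreads its effort evenly over $\log t$.

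**The Sweep Policy.** Fix $\gamma\in(0,1/20)$ and a constant $R$ that is sufficiently large in terms of $\gamma$. Let $J$ be the largest integer with $\gamma R^{-J}\ge\ell^2/\sqrt H$. Put $J':=\lceil(1+\gamma)J\rceil$ and $\Lambda:=(1+\gamma)(2/\kappa)\log R$. For $j=0,\dots,J-1$, let
$$a_j:=R^j,\qquad \lambda_j:=\gamma^2R^{-j-1},\qquad d_j:=\frac{(1+\gamma)\Lambda a_j^2}{H},\qquad M_j:=\Big\lfloor\frac1{(J'-j)d_j}\Big\rfloor.$$
Phase $j$ applies the $(a_j,\lambda_j)$-test to $M_j$ new alternatives, one at a time. It is aimed at values in the window $W_j:=(\gamma R^{-j-1},\gamma R^{-j}]$. The *sweep* runs the phases in order and selects the first accepted alternative, or an arbitrary one if none is accepted.

Later phases receive more time, which offsets discounting. The descending order keeps plentiful but poor alternatives from ending the search before better ones have been sought.

To cover values outside the windows, let
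$$\mathcal X:=\{2^k/\sqrt H:\ k=0,1,\dots,\ 2^k\le R\ell^2\}\cup\{\ell/\sqrt H,\ \gamma\}.$$
The policy $\pi_{\rm arb}$ runs the sweep with probability $1-\gamma$. Otherwise it runs $\pi_x$ for $x$ drawn uniformly from $\mathcal X\cup\{0\}$.

**Proposition 4** *As $\delta\to1$, the competitive ratio of $\pi_{\rm arb}$ on $\mathcal F_{\rm arb}$ is at least $(1-11\gamma-o(1))\,2\kappa/\ell$.*

**Performance Limits.** A test tuned to an improvement of size $\Delta$ detects it with probability about $\Delta^2/2$ per inspection spent on an ordinary alternative. The next inequality shows that no policy achieves this at many scales at once. Up to a term for false selections, its relative efficiency integrates to at most $\kappa$ against $d\Delta/\Delta$.

**Proposition 5** *For each $\varepsilon\in(0,1]$ there is $K'=K'(\varepsilon)$ such that, for every policy, distribution, index $i$, $y\ge0$ and $\Delta_0>0$,*
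$$\int_{\Delta_0}^\infty\frac{q_i(y+\Delta)}{\Delta^2/2}\,\frac{d\Delta}{\Delta}\ \le\ (1+\varepsilon)\kappa\,n_i(y)+\frac{K'q_i(y)}{\Delta_0^2}.\tag{4}$$

The proof uses a potential that vanishes below the one-standard-error boundary. The critical role of the boundary $\sqrt t$ for expected exit times goes back to Breiman (1967) and Shepp (1967). Harvey et al. (2020) use a potential adapted to a square-root boundary in a different minimax problem.

Following the averaging approach of Brown and Uru (2025), we apply (4) to a weighted family of distributions with one rare positive value.

**Proposition 6** *As $\delta\to1$, no policy has competitive ratio above $(2\kappa+o(1))/\ell$, even on the class of distributions supported on zero and one other point.*

Propositions 4 and 6 give Theorem 1 on letting $\gamma\to0$.

## 4 Maximin Ratio for Regular and Monotone Hazard Rate Distributions

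Write $\bar F(x):=\mathbb P(\theta\ge x)$. For $\alpha\ge1$, let $\mathcal F_\alpha$ contain the distributions in $\mathcal F_{\rm arb}$ for which $\bar F^{-1/\alpha}:[0,\infty)\to[1,\infty]$ is convex. Up to parametrization, these are the strongly regular classes of Cole and Roughgarden (2014). The heaviest tails in $\mathcal F_\alpha$ are Pareto with index $\alpha$. The classes shrink as $\alpha$ grows, $\alpha=1$ corresponds to Myerson regularity, and every class contains the MHR class $\mathcal F_{\rm mhr}$.

**Theorem 2** *(i) There is an absolute constant $c>0$ such that $\rho_\delta(\mathcal F_\alpha)\ge c$ for all $\alpha\ge3$ and $\delta\in(0,1)$.*

*(ii) For each $\alpha\in[1,3)$, we have $\rho_\delta(\mathcal F_\alpha)=\Theta\big(1/\log\frac1{1-\delta}\big)$ as $\delta\to1$.*

The policy in part (i) starts with a low target and doubles it whenever it confirms an alternative above that target. When $\alpha\ge3$, it reaches the scale of the benchmark within $O(H)$ inspections. When $\alpha<3$, the benchmark can be driven by rare values at a scale that the common values do not reveal. The boundary case $\alpha=3$ uses Proposition 5 again, this time to limit the informed searcher.

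**Corollary 1** *With noisy inspections, a fixed positive fraction of the Pandora benchmark can be guaranteed for all $\delta$ on $\mathcal F_{\rm mhr}$. No such fraction can be guaranteed on the class of regular distributions.*

## Appendix: Proofs

Alternative $i$ cannot be selected before $i$ inspections have been made. Hence $\delta m\le V^*\le\sum_{i\ge1}\delta^im=\delta Hm$. We also use that $\delta^H\ge1/4$ for $\delta\ge1/2$.

### A.1 Proof of Proposition 1

By (1),
$$\mathbb E[\delta^\tau\theta_A;\theta_A\in B]-v=\sum_i\Big\{\mathbb E\big[(\theta\mathbf 1_B(\theta)-v)q_i(\theta)\big]-\frac vH\,\mathbb E[n_i(\theta)]\Big\}.\tag{5}$$
Fix $i$, drop it from the notation, and let $0\le y\le x$. Wald's identity and data processing give the standard inequality
$$\mathrm{kl}(q(y),q(x))\le n(y)(x-y)^2/2,$$
where $\mathrm{kl}$ is the Bernoulli relative entropy (Kaufmann et al. 2016, Lemma 1). For $L>0$, the variational formula for relative entropy gives
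$$\mathrm{kl}(p,p')\ge-Lp-\log\big(1-p'(1-e^{-L})\big)\ge(1-e^{-L})p'-Lp.$$
Moreover, the probability that $i$ is ever inspected does not depend on its value, so $q(x)\le n(y)$. Together these give
$$(1-e^{-L})\,q(x)\le I(x)\,n(y)+Lq(y).\tag{6}$$

Choose $L$ and $K\ge4L$ with $(1-e^{-L})(1-2/K)\ge1/(1+\varepsilon)$. Put
$$\bar n:=\mathbb E[n(\theta)],\qquad \bar q:=\mathbb E[q(\theta);\theta\le v/2].$$
Markov's inequality gives $\mathbb P(\theta\le v/2)\ge1-2/K$. Integrating (6) against $F$ over $y\le v/2$ yields $q(x)\le(1+\varepsilon)(I(x)\bar n+L\bar q)$ for $x\ge v$. The $i$th term of (5) is therefore at most
$$\Big((1+\varepsilon)\mathbb E[(\theta-v)^+I(\theta);\theta\in B]-\frac vH\Big)\bar n+\Big(2Lm-\frac v2\Big)\bar q\le0.$$
This proves the first claim. If $V^*>Km$, it follows that $(1+\varepsilon)H\,\mathbb E[(\theta-v)^+I(\theta)]>v$ for all $v\in[Km,V^*)$. Letting $v\uparrow V^*$ gives (2). ∎

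### A.2 Proof of Proposition 2

(i) If $M=1$, inspect once. Otherwise, in round $r$, pair the remaining alternatives, with at most one bye. Inspect each paired alternative $\lceil48r^5/w^2\rceil$ times afresh and keep the one with the larger sample mean.

The best remaining value falls by more than $w/(2r^2)$ in round $r$ with probability at most $e^{-3r}$. These losses sum to less than $w$, and the probabilities sum to less than $1/10$. Round $r$ has at most $M2^{1-r}$ pairs, which gives the bound on inspections.

(ii) The policy makes at most $10c_0H$ inspections. Let $Z$ be the largest of the $M$ values. Since $y\ge2w$,
$$V^{\pi_x}\ge4^{-10c_0}\cdot\tfrac9{20}\,\mathbb E[Z;Z\ge y].$$
Let $p=\mathbb P(\theta\ge y)$. If $Mp\ge1$, the last expectation is at least $(1-1/e)y$. Otherwise it is at least $M(1-p)^{M-1}\mathbb E[\theta;\theta\ge y]\ge(M/e)\mathbb E[\theta;\theta\ge y]$. ∎

### A.3 Proof of Proposition 3

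We use the method of images (Daniels 1969, Lerche 1986). Put
$$y(t,x):=e^{-(ax+a^2/2)/t},\qquad h(t,x):=2y-y^2e^{-a^2/t}.$$
On the boundary $x=b_a(t)$ we have $y=1/(1+\sqrt{1-e^{-a^2/t}})$, so $h=1$. Above the boundary, $0<y\le1$, so $h$ is bounded.

Let $B$ be a driftless Brownian motion. Its time inversion $\widetilde B_u:=uB_{1/u}$ is also a Brownian motion, and
$$h(1/u,B_{1/u})=2e^{-a\widetilde B_u-a^2u/2}-e^{-2a\widetilde B_u-2a^2u}.$$
Given $B_t=x>b_a(t)$, this is a martingale in $u\ge1/t$ that tends to zero. Stopping it when the boundary is hit gives
$$\mathbb P(T\le t\mid B_t=x)=h(t,x).$$
The same formula holds under any drift, because the law of the bridge does not depend on the drift.

If $\mu>0$, then $B_t/t\to\mu$, and $B_t>b_a(t)$ for all large $t$. Bounded convergence gives $\mathbb P(T=\infty)=1-2e^{-a\mu}+e^{-2a\mu}$.

Now let $\mu=0$, and let $\bar\Phi$ and $\varphi$ be the standard normal tail and density. Integrating $1-h$ against the law of $B_t$ above $b=b_a(t)$ gives
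$$\mathbb P(T>t)=\bar\Phi\Big(\frac b{\sqrt t}\Big)-2\bar\Phi\Big(\frac{b+a}{\sqrt t}\Big)+\bar\Phi\Big(\frac{b+2a}{\sqrt t}\Big)\le\frac{a^2}t\max_z z\varphi(z)=\frac{a^2}{\kappa t}.$$
For $\mu<0$, change measure. On $\{T>t\}$ we have $B_t\ge-a/2$, so the likelihood ratio $e^{\mu B_t-\mu^2t/2}$ is at most $e^{|\mu|a/2-\mu^2t/2}$. ∎

### A.4 Proof of Proposition 4

All asymptotics are as $H\to\infty$ with $\gamma$ and $R$ fixed, and they are uniform in $F$ and $j$.

*Step 1: a single test.* Let $D_j=\lceil16\ell/\lambda_j^2\rceil$ be the maximal length of a test in phase $j$. Since $\lambda_j\ge\gamma\ell^2/\sqrt H$ and $\lambda_ja_j=\gamma^2/R$, we have $D_j=o(H)$ and $D_j=O(\ell a_j^2)$.

If $\theta\in W_j$, then $(1-\gamma)a_j\theta\le a_j(\theta-\lambda_j)\le\gamma$. Proposition 3 gives
$$\mathbb P(\text{accept}\mid\theta)\ge(1-\gamma)^4a_j^2\theta^2.\tag{7}$$

If $\theta\le\lambda_j/2$, use monotonicity in the drift and Proposition 3 with $\mu=-\lambda_j/2$. The acceptance probability is at most $2H^{-2}$. The expected number of inspections is at most
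$$1+a_j^2+e^{\gamma^2/(4R)}\frac{a_j^2}\kappa\int_{a_j^2}^\infty e^{-\lambda_j^2t/8}\frac{dt}t\ \le\ a_j^2\Big[2+\frac{e^{\gamma^2/(4R)}}\kappa\Big(1+\log\frac{8R^2}{\gamma^4}\Big)\Big]\ \le\ \Lambda a_j^2.\tag{8}$$
The last inequality holds for large $R$, and this is how we choose $R$.

*Step 2: reduction using the static policies.* The set $\mathcal X$ has $O(\log\ell)$ elements. If $V^{\pi_x}\ge V^*/\sqrt\ell$ for some $x\in\mathcal X\cup\{0\}$, then $\pi_{\rm arb}$ earns more than $2\kappa V^*/\ell$ for large $H$. We may therefore assume
$$V^{\pi_x}<V^*/\sqrt\ell\qquad\text{for all }x\in\mathcal X\cup\{0\}.\tag{9}$$
Taking $x=0$ gives $m=O(V^*/\sqrt\ell)$, so (2) applies with $\varepsilon=\gamma$. For $x\in\mathcal X$, inequality (3) with $y=\max\{x,V^*\}$ gives
$$Hx^2\,\mathbb E[\theta;\theta\ge\max\{x,V^*\}]=O(V^*/\sqrt\ell).$$

Consider the contributions to $H\,\mathbb E[\theta I(\theta);\theta\ge V^*]$. The range $[0,H^{-1/2})$ contributes at most $m/2$. By the last display, each range $[x,2x)$ with $x\in\mathcal X$ contributes $O(V^*/\sqrt\ell)$, and so does $(\gamma,\infty)$. These ranges cover everything outside the windows, and their total contribution is $o(V^*)$.

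Some window therefore meets $[V^*,\infty)$. Let $j^*$ be the last such index. Then
$$\frac H2\sum_{j\le j^*}\mathbb E[\theta^3;\theta\in W_j]\ge\frac{1-o(1)}{1+\gamma}V^*,\qquad\lambda_{j^*}\ge\frac{\gamma V^*}R.\tag{10}$$

We also have $\mathbb P(\theta\ge\lambda_{j^*}/2)\le\ell^{-2}$. Otherwise, (3) with $x=\ell/\sqrt H$ and $y=\lambda_{j^*}/2$ would give $V^{\pi_x}\ge c_1\gamma V^*/(2R)$, contrary to (9). By (8), a test in phase $j\le j^*$ thus has expected length at most
$$\Lambda a_j^2+D_j\ell^{-2}\le(1+\gamma)\Lambda a_j^2.$$
It is consequently interrupted with probability at most $d_j$.

*Step 3: the sweep.* List the tests of phases $0,\dots,j^*$ in order. Let $p_k$ be the acceptance probability of the $k$th test in the absence of interruptions. The tests are independent. If test $k$ belongs to phase $j$, it is reached with probability at least
$$\prod_{i\le j}(1-M_id_i)-\sum_{k'<k}p_{k'}\ \ge\ \frac{J'-j-1}{J'}-\sum_{k'<k}p_{k'}.$$
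The fraction is at least $\gamma/2$. Whenever $\sum_{k'<k}p_{k'}\le\gamma^2$, it follows that
$$\mathbb P(\text{test }k\text{ is reached})\ge(1-2\gamma)\frac{J'-j-1}{J'}\ge\frac\gamma4.\tag{11}$$
Once reached, the test earns $\delta^{D_j}\mathbb E[\theta;\text{accept}]$, and $\delta^{D_j}=1-o(1)$.

Suppose first that $\sum_kp_k>\gamma^2$. Consider the tests up to and including the one at which the partial sum first exceeds $\gamma^2$. Each satisfies (11). There are at most $JH$ tests, so by Step 1 acceptances with $\theta\le\lambda_j/2$ contribute at most $2J/H=o(1)$ to this partial sum. By (10), every other acceptance has value at least $\gamma V^*/(2R)$. The sweep earns at least $(1-o(1))\gamma^4V^*/(8R)$, which is more than required.

Suppose instead that $\sum_kp_k\le\gamma^2$. Then (11) holds for every listed test. Since $J'd_j\to0$ and $J'-j\ge\gamma J\to\infty$, the expected number of tests reached in phase $j$ is at least $(1-2\gamma-o(1))/(J'd_j)$. Using (7) and $J\Lambda\le(1+\gamma)\ell/\kappa$, the sweep earns at least
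$$\frac{(1-2\gamma-o(1))(1-\gamma)^4}{(1+\gamma)^3}\cdot\frac{\kappa H}\ell\sum_{j\le j^*}\mathbb E[\theta^3;\theta\in W_j].$$
Apply (10) and multiply by the probability $1-\gamma$ of running the sweep. The result follows from $(1-2\gamma)(1-\gamma)^5(1+\gamma)^{-4}\ge1-11\gamma$. ∎

### A.5 Proof of Proposition 5

*Step 1: the potential.* Let $\psi(z)=0$ for $z\le1$, and let
$$\psi(z):=\kappa(z-1)^2+\sqrt{2\pi}\int_1^z(z-u)^2e^{u^2/2}\,du\qquad\text{for }z>1.$$
Then $\psi\ge0$, and $\psi'$ is locally Lipschitz. For $z>1$ we have $\psi'''(z)=2\sqrt{2\pi}e^{z^2/2}$, and $\psi''(1+)=\psi'''(1+)=2\kappa$.

On $(1,\infty)$, the function $f:=\psi-z\psi'/2+\psi''/2$ satisfies $f(1+)=\kappa$, $f'(1+)=0$ and $f''=(\psi''''-z\psi''')/2=0$. Hence
$$\psi-\tfrac z2\psi'+\tfrac12\psi''=\kappa\,\mathbf 1\{z>1\}\qquad(z\ne1).\tag{12}$$
By l'Hôpital's rule, as $z\to\infty$,
$$\psi(z)\sim2\sqrt{2\pi}\,z^{-3}e^{z^2/2},\qquad\psi'(z)\sim2\sqrt{2\pi}\,z^{-2}e^{z^2/2}.\tag{13}$$

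Define $\Psi(t,x):=t\,\psi(x/\sqrt t)$ and $\Psi(0,0):=0$. By (12), $(\partial_t+\frac12\partial_x^2)\Psi\le\kappa$. Itô's formula applies because $\psi'$ is locally Lipschitz. With localization and Fatou's lemma, it gives
$$\mathbb E\,\Psi(t+1,x+\xi)\le\Psi(t,x)+\kappa\qquad\text{for }t\ge1,\ \xi\sim N(0,1).$$
This also holds at $(t,x)=(0,0)$. Indeed, (12) gives $(\psi'\varphi)'=2(\kappa-\psi)\varphi$ on $(1,\infty)$, and $\psi'\varphi$ vanishes at both ends. Thus $\mathbb E\psi(\xi)=\kappa\bar\Phi(1)\le\kappa$.

Now give alternative $i$ the value $y$. Let $N$ be its final number of inspections, and let $S$ be the sum of its observations minus $Ny$. Each inspection of $i$ raises its potential by at most $\kappa$ in conditional expectation. Optional stopping and Fatou's lemma give
$$\mathbb E_y\Psi(N,S)\le\kappa\,n_i(y).\tag{14}$$

*Step 2: comparison with the likelihood ratio.* We claim that, for a suitable $K'$ and all $t>0$ and $x\in\mathbb R$,
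$$\int_{\Delta_0}^\infty2\Delta^{-3}e^{\Delta x-\Delta^2t/2}\,d\Delta\le(1+\varepsilon)\Psi(t,x)+K'\Delta_0^{-2}.\tag{15}$$
Put $z=x/\sqrt t$ and $u=\Delta\sqrt t$. As $z\to\infty$,
$$\int_{1/z}^\infty2u^{-3}e^{uz-u^2/2}\,du=2e^{z^2/2}\int_{1/z}^\infty u^{-3}e^{-(u-z)^2/2}\,du\sim2\sqrt{2\pi}\,z^{-3}e^{z^2/2}.$$
Here the range $u\le z/2$ contributes at most $z^4e^{-z^2/8}$ to the second integral, and dominated convergence handles the rest. By (13), there is $z_0\ge2$ beyond which the first integral is at most $(1+\varepsilon)\psi(z)$.

For $z>z_0$, the range $u\ge1/z$ therefore contributes at most $(1+\varepsilon)\Psi(t,x)$ to the left side of (15). The range $u<1/z$ contributes at most $e\Delta_0^{-2}$. For $z\le z_0$, the exponential in (15) is at most $e^{z_0^2/2}$. So (15) holds with $K'=e^{z_0^2/2}$.

Finally, a change of measure gives
$$q_i(y+\Delta)=\mathbb E_y\big[e^{\Delta S-\Delta^2N/2};\ i\text{ is selected}\big].$$
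Integrating this identity and applying (15) and (14) proves (4). ∎

### A.6 Proof of Proposition 6

The following lemma is also used for Theorem 2.

**Lemma 1** *Let $F=(1-\sigma)F^\circ+\sigma F'$, where $F'$ is supported on $[0,1]$. For a given policy, let $G(x):=\sum_iq_i(x)$, computed with the other values drawn from $F^\circ$. Under $F$, the expected reward from alternatives drawn from $F'$ is at most $\sigma\int xG(x)F'(dx)+\sigma^2H^2$.*

*Proof.* Give each alternative an $F^\circ$-value, an $F'$-value, and an independent coin that chooses between them. Let $\Gamma$ be the geometric interruption time. Only the first $\Gamma$ alternatives can be inspected. Two or more of these use their $F'$-values with probability at most $\sigma^2\mathbb E[\Gamma(\Gamma-1)/2]\le\sigma^2H^2$. If $i$ is the only one, the search coincides with the search in which all other alternatives use their $F^\circ$-values. Summing over $i$ gives the bound. ∎

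Fix $\Delta\in[\ell/\sqrt H,1/\ell]$. Let $F$ put mass $\sigma$ on $\Delta$ and the rest on zero.

An informed searcher can test new alternatives until one is accepted, rejecting when $X_t\le\Delta t/2-1$ and accepting at time $D=\lceil16\ell/\Delta^2\rceil=o(H)$. An alternative of value $\Delta$ is accepted with probability at least $1-e^{-\Delta}$. An alternative of value zero takes at most $2/\Delta+1$ inspections on average, and it is accepted with probability at most $e^{\Delta/2-\Delta^2D/8}\le2H^{-2}$. Dividing the reward per test by the probability that a test ends the search gives
$$V^*\ge\frac{\sigma\Delta\,\delta^D(1-e^{-\Delta})}{(2/\Delta+1)/H+2H^{-2}+\sigma}.$$

Consider a policy with competitive ratio $r$. Lemma 1, with $F^\circ$ the point mass at zero, gives $rV^*\le\sigma\Delta G(\Delta)+\sigma^2H^2$. Divide by $\sigma\Delta$ and let $\sigma\to0$. Uniformly in $\Delta$, we obtain
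$$(1-o(1))\,rH\le\frac{G(\Delta)}{\Delta^2/2}.$$

Integrate against $d\Delta/\Delta$ over $[\ell/\sqrt H,1/\ell]$. Sum (4) over $i$ with $y=0$ and $\Delta_0=\ell/\sqrt H$, using $\sum_in_i(0)\le H$ and $\sum_iq_i(0)\le1$. This gives
$$(1-o(1))\,rH\Big(\frac\ell2-2\log\ell\Big)\le(1+\varepsilon)\kappa H+\frac{K'H}{\ell^2}.$$
Since $\varepsilon$ is arbitrary, $r\le(2\kappa+o(1))/\ell$. ∎

### A.7 Proof of Theorem 2(i)

It suffices to treat $\alpha=3$. For $\delta<1/2$, the policy $\pi_0$ earns at least $V^*/H\ge V^*/2$. Assume from now on that $\delta\ge1/2$.

We randomize uniformly among $\pi_0$, $\pi_1$ and the climbing policy defined in Step 2. It is enough to show that, for each $F$, one of these earns a constant fraction of $V^*$. Below, $C$ denotes absolute constants that may change from line to line, and $K_1$ is a sufficiently large absolute constant.

If $V^*\le K_1m$, then $\pi_0$ suffices. If $V^*>K_1m$ and $V^*\ge1$, then (2) with $\varepsilon=1$ and (3) give $V^{\pi_1}\ge c_1V^*/2$. It remains to consider $K_1m<V^*<1$. Put $v:=V^*/2$. Then $\bar F(v)\le2/K_1$ and $\mathbb P(\theta\le v/2)\ge1/2$.

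*Step 1: values near the benchmark are not too rare.* Let $g:=\bar F^{-1/3}$, so that $g(0)=1$ and $g(v)\ge2$. By convexity, the function $h(x):=\big(x/(g(x)-1)\big)^3$ is nonincreasing on $[v,\infty)$, and $h(v)\le8v^3\bar F(v)$. We can write
$$\bar F(x)=x^{-3}h(x)\big(1-1/g(x)\big)^3,$$
where the last factor is nondecreasing and at most one. Hence, as measures on $[v,\infty)$,
$$F(dx)\le-d\big(x^{-3}h(x)\big)=3x^{-4}h(x)\,dx+x^{-3}\big(-dh(x)\big).\tag{16}$$

Since $V^*>v$, identity (5) with $B=[0,\infty)$ has a positive term for some policy and some $i$. In the notation of A.1, this implies
$$\frac vH\bar n<\mathbb E[\theta q(\theta);\theta\ge v]-\frac v2\bar q.\tag{17}$$
Integrate (6) with $L=1$, and (4) with $\varepsilon=1$ and $\Delta_0=v/2$, against $F$ over $y\le v/2$. This gives
$$\sup_{x\ge v}\frac{q(x)}{x^2}+\int_v^\infty\frac{q(x)}{x^3}\,dx\le C\Big(\bar n+\frac{\bar q}{v^2}\Big).$$
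By (16), it follows that $\mathbb E[\theta q(\theta);\theta\ge v]\le C\bar F(v)(v^3\bar n+v\bar q)$. For large $K_1$ we have $C\bar F(v)\le1/2$, and (17) yields
$$Hv^2\bar F(v)\ge1/C.$$
In particular, $Hv^2\ge16$ for large $K_1$. For $x\le v$, convexity gives $g(x)\le1+(x/v)g(v)$, and therefore
$$1/\bar F(x)\le C(1+Hx^3/v).\tag{18}$$

*Step 2: the climbing policy.* There is one stage for each $k=0,1,\dots$ with $w_k:=2^k/\sqrt H\le1$. Stage $k$ makes attempts $r=0,1,\dots$ as follows. Attempt $r$ runs a tournament on $2^r$ new alternatives with accuracy $w_k$. It then inspects the winner $\lceil2(k+r+4)/w_k^2\rceil$ more times. If these new observations average at least $2w_k$, the winner is *confirmed* and the next stage begins.

The policy stops after $\lceil C'H\rceil$ inspections, with $C'$ chosen below, or when all stages are complete. It selects the last confirmed alternative, or an arbitrary one if there is none.

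The probability that some stage $k$ confirms a value below $w_k$ is at most $\sum_{k,r\ge0}e^{-(k+r+4)}<1/20$.

Let $k^*$ be the largest $k$ with $4w_k\le v$. It exists because $Hv^2\ge16$. Fix $k\le k^*$, put $p=\bar F(4w_k)$, and ignore the time limit for the moment. Each attempt with $2^r\ge3/p$ succeeds with probability at least $(1-e^{-3})\cdot\frac9{10}\cdot(1-e^{-4})>3/4$. Attempt $r$ uses at most $C(2^r+k)/w_k^2$ inspections. The expected length of stage $k$ is therefore at most
$$\frac C{w_k^2}\Big(\frac1p+k\big(1+\log\tfrac1p\big)\Big)\le\frac C{w_k^2}\Big(\frac1p+k^2\Big)\le CH\Big(\frac{1+k^2}{4^k}+\frac{w_k}v\Big),$$
where the last step uses (18). The sum over $k\le k^*$ is at most $CH$.

By Markov's inequality, for a suitable absolute $C'$, stage $k^*$ is completed in time with probability at least $1/2$. With probability at least $9/20$, the policy thus selects a value of at least $w_{k^*}>V^*/16$. Its discount factor is at least $4^{-C'-1}$. ∎

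### A.8 Proof of Theorem 2(ii)

The lower bound follows from Theorem 1. Because the classes are nested, it suffices to prove the upper bound for $1<\alpha<3$. Constants below may depend on $\alpha$, and $H$ is large.

Let $s:=H^{-5/(4\alpha)}$, and let $Y$ satisfy $\mathbb P(Y\ge x)=(1+x/s)^{-\alpha}$. For $\Delta\in[H^{-0.01},1]$, let $F_\Delta\in\mathcal F_\alpha$ be the law of $\min\{Y,\Delta\}$. It has density at most $\alpha s^\alpha x^{-\alpha-1}$ below $\Delta$. Its atom at $\Delta$ has mass between $(s/2\Delta)^\alpha$ and $(s/\Delta)^\alpha$. Put
$$U_\Delta:=Hs^\alpha\Delta^{3-\alpha}\in[H^{-0.27},H^{-0.25}],\qquad x_0:=H^{-0.02}.$$
Inequality (3) with $x=y=\Delta$ gives $V^*_{F_\Delta,\delta}\ge cU_\Delta$ for some $c>0$.

Fix a policy with competitive ratio $r$. Apply Proposition 1 with $\varepsilon=1$ and $B=[0,2x_0)$. The policy's expected reward from values below $2x_0$ is at most
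$$Km+H\,\mathbb E[\theta^3;\theta<2x_0]\le C\big(s+Hs^\alpha x_0^{3-\alpha}\big)=o(U_\Delta/\ell).$$
The last step uses $s\le H^{-5/12}$ and $x_0/\Delta\le H^{-0.01}$.

For the remaining reward, apply Lemma 1 with $F^\circ$ the law of $Y$ given $Y<x_0$ and $\sigma=\mathbb P(Y\ge x_0)$. Its proof applies unchanged when only values of at least $2x_0$ are counted. Neither $F^\circ$ nor $G$ depends on $\Delta$, and $\sigma^2H^2\le H^{-0.38}=o(U_\Delta/\ell)$. Hence
$$c\,r\le o(1/\ell)+\frac1H\Big[\alpha\Delta^{\alpha-3}\int_{2x_0}^\Delta x^{-\alpha}G(x)\,dx+\frac{G(\Delta)}{\Delta^2}\Big].$$
Integrate against $d\Delta/\Delta$ over $[H^{-0.01},1]$. Since $\alpha<3$, exchanging the order of integration gives
$$\frac{c\,r\,\ell}{100}\le o(1)+\frac1H\Big(\frac\alpha{3-\alpha}+1\Big)\int_{2x_0}^\infty\frac{G(x)}{x^3}\,dx.$$

For $y<x_0$, we have
$$\int_{2x_0}^\infty q_i(x)x^{-3}\,dx\le\int_{x_0}^\infty q_i(y+u)u^{-3}\,du.$$
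Apply (4) with $\varepsilon=1$, integrate over $y\sim F^\circ$, and sum over $i$ using (1). This gives
$$\int_{2x_0}^\infty\frac{G(x)}{x^3}\,dx\le\kappa H+K'x_0^{-2}=O(H).$$
Therefore $r=O(1/\ell)$. ∎
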